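# Counting Components of Well-Conditioned Complete Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many connected components a real complete intersection can have when its degree and its condition number stay bounded as the ambient dimension $n$ grows. For systems with $s$ nonlinear monomials, the maximum number of components meeting a fixed inner disk is $\exp\Theta(\min\{n,\sqrt s\})$. Thus the exponential growth in the Thom–Milnor bound survives, already for quadrics, but it requires on the order of $n^2$ monomials in every orthonormal coordinate system. The upper bound follows from a Bézout-type inequality that involves neither the number of variables nor the number of equations. The lower bound is obtained from random least-squares problems. For intersections of fixed dimension, volume and Betti numbers obey the same law.

## 1. Introduction and Motivation

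The topology of a real algebraic set can be bounded through its degree or through its conditioning. By the Thom–Milnor bound [Mil64], a subset of $\mathbb R^n$ cut out by equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components. Following work of Yomdin [Yom85], Lerario and Stecconi [LS21] showed that a smooth hypersurface with condition number $k$ has total Betti number $O(k^n)$. This order is attained when $n$ is fixed and $k\to\infty$. The coarse Bézout theorem of [BPP+22], which counts zeros up to a tolerance, also has the dimension in the exponent.

Tamai [Tam26] imposes both bounds at once. He introduces the class $\mathcal H_n(l,d,k)$ of $l$-dimensional complete intersections of degree at most $d$ and condition number at most $k$. It is an algebraic substitute for the manifolds of bounded volume and reach in [FMN16]. His condition number is built from operator norms, which makes it meaningful to fix $l,d,k$ and let $n\to\infty$.

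In this regime it is unclear how much topology the class contains, because the usual extremal examples leave it. The system
$$x_i^2=\frac1{16s},\qquad i=1,\dots,s,\tag{1}$$
has $2^s$ solutions, but its condition number is of order $s$. This suggests the following question.

*How many components can a complete intersection have if its condition number does not grow with the dimension, and how complicated must its equations be if it has many?*

### 1.1. The Main Result: A Square-Root Law

Let $D^n_r$ be the closed disk of radius $r$ about the origin. We often omit $n$, and we write $D=D_1$. For a polynomial map $P:\mathbb R^n\to\mathbb R^c$ with $c\le n$, set
$$\|P\|_{C^2}=\max_D\sqrt{|P|^2+\|DP\|_{\rm op}^2+\|D^2P\|_{\rm op}^2},\qquad \delta(P)=\min_D\sqrt{|P|^2+\sigma_{\min}(DP)^2},$$
where $\sigma_{\min}$ is the $c$-th singular value. The condition number is $K(P)=\|P\|_{C^2}/\delta(P)$. By [Tam26, §4.1], $\delta(P)$ is the distance from $P$ to the discriminant.

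In [Tam26] the data lie at a fixed distance from the boundary of the disk, and the zero set $Z(P)$ need not be transverse to that boundary. We take this distance to be $1/2$ and count the components that reach the data region.

**Definition 1.1.1.** Let $\beta(P)$ be the number of connected components of $Z(P)\cap D$ that meet $D_{1/2}$. Let $s(P)$ be the number of distinct monomials of degree at least two occurring in $P$. Set
$$\mathcal B_n(l,d,k,s)=\max\big\{\beta(P)\ \big|\ P:\mathbb R^n\to\mathbb R^{n-l},\ \deg P\le d,\ K(P)\le k,\ s(P)\le s\big\}.$$

Throughout, $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

**Theorem 1.1.1.** *There are universal constants $a>0$ and $k_0\ge2$ such that, for all $d\ge2$, $k\ge k_0$, $s\ge1$ and $1\le l\le n/2$,*
$$a\min\{n,\sqrt s\}\ \le\ \log\mathcal B_n(l,d,k,s)\ \le\ C_d\min\{n,k\sqrt s\}.$$

In particular, elements of $\mathcal H_n(l,2,k_0)$ can have $e^{an}$ components. Conversely, $K$ and $\beta$ are invariant under rotations. So for fixed $d$ and $k$, a system with exponentially many components has $\Omega(n^2)$ monomials in every orthonormal coordinate system.

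Classical fewnomial bounds [Kho91, BS07] need no assumption on degree or conditioning, but they are at least exponential in $s$. Example (1) shows that bounding the degree alone cannot produce the square root.

The upper bound comes from a more general inequality. For $P=\sum_\alpha a_\alpha x^\alpha$ with $a_\alpha\in\mathbb R^c$, let
$$W(P)=\Big(\sum_{|\alpha|\ge2}\frac{\alpha!}{|\alpha|!}\,|a_\alpha|^2\Big)^{1/2}.$$
This is the Bombieri–Weyl norm of the nonlinear part of $P$, taken degree by degree.

**Theorem 1.1.2 (Dimension-free Bézout inequality).** *For all $c\le n$, every polynomial map $P:\mathbb R^n\to\mathbb R^c$ of degree at most $d$ with $\delta(P)>0$ satisfies*
$$\log\beta(P)\le C_d\Big(1+\frac{W(P)}{\delta(P)}\Big).$$
*The linear dependence on $W/\delta$ is optimal, even for quadrics with $K(P)\le k_0$.*

Without a restriction on the monomials, we also determine the dependence on $d$ and $k$.

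**Theorem 1.1.3.** *There are universal constants $a,C>0$ such that, for all $n\ge3$, $d\ge2$, $k\ge k_0$ and $1\le l\le n/2$,*
$$a\,n\log\min\{d,k\}\le\log\mathcal B_n(l,d,k,\infty)\le C\,n\log\min\{d,k\}.$$
*Moreover, if $0<\theta<1/6$, $d\ge d_0(\theta)$ and $k\ge d^6$, then $\mathcal B_n(l,d,k,\infty)\ge d^{\theta(n-l-1)}$.*

**Corollary 1.1.1.** *Fix $l\ge1$, $d\ge2$ and $k\ge k_0$, and take homology over a field. Over the systems in Definition 1.1.1, the suprema of*
$$\operatorname{vol}_l\big(Z(P)\cap D_{1/2}\big)\qquad\text{and}\qquad\operatorname{rank}\big(H_*(Z(P)\cap D_{1/2})\to H_*(Z(P)\cap D)\big)\tag{2}$$
*are both $\exp\Theta(\min\{n,\sqrt s\})$ as $\min\{n,s\}\to\infty$.*

We leave two quantitative points open. The first is the factor $k$ in Theorem 1.1.1, which by (1) cannot be reduced below order $\sqrt k$. The second is the best exponent $\theta$ in Theorem 1.1.3, which lies between $1/6$ and $1$.

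Section 2 collects standard tools. Part I proves the upper bounds and Part II constructs the examples. The two are combined in Section 6.2.

### 1.2. Part I: Reweighting and Upper Bounds

Choose one zero in each component. We put a probability measure on these points that has small atoms and satisfies a Poincaré inequality for polynomials. Two independent samples from it are then joined by an elliptical arc on which $P$ is small. Newton's flow pushes the arc into $Z(P)$, which is impossible if the samples are distinct.

The idea of spending entropy to gain concentration is known. It appears in the measure decompositions of Austin [Aus18] and Eldan [Eld20], and in their Gaussian-channel form in [EM22]. Our measure maximizes an entropy functional whose Hessian was identified with maximal correlation in [AGKN13, Theorem 4]. For the relation between maximal correlation and Poincaré constants, see [KO24]. What we add is a polynomial Poincaré inequality at dimension-free entropy cost, and its use to connect zeros.

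### 1.3. Part II: Random Systems and Lower Bounds

We take a random overdetermined system $F$ and consider the critical points of $|F|^2$ at which $|F|$ is small. In a suitable range of parameters there are exponentially many of them, and all are uniformly nondegenerate. One extra equation moves the other critical points out of the disk. Finally, auxiliary variables reduce the degree to two at the cost of a constant factor in the dimension.

The closest earlier work, and the model for this construction, concerns spherical spin glasses. These have exponentially many deep local minima [ABČ13, Sub17], and we expect that an exponential lower bound for quadrics could also be derived from that theory. We give a direct argument because we must control every approximate zero, with estimates that are polynomial in the degree and valid for all $n$.

## 2. Preliminaries

### 2.1. Norms and Standard Estimates

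For tensors, $|\cdot|$ denotes the Hilbert–Schmidt norm. Thus $W(P)^2=\sum_{j\ge2}|D^jP(0)/j!|^2$. We use the following standard facts.

* **Kellogg's inequality** [Kel28]. A real polynomial $q$ of degree at most $p$ satisfies $\max_D|\nabla q|\le p^2\max_D|q|$. Pairing with unit vectors extends this to polynomial maps and the operator norm.
* **Nets.** For $0<r\le1$, the unit disk and the unit sphere of $\mathbb R^n$ have $r$-nets with at most $(3/r)^n$ points. An $r$-separated subset of $D^n_{1/2}$ has at most $(1+1/r)^n$ points.
* **Gaussian concentration** [DS01]. A standard Gaussian vector in $\mathbb R^m$ has norm at most $\sqrt m+u$, except with probability $e^{-u^2/2}$. With the same exceptional probability, a standard Gaussian $m\times M$ matrix has operator norm at most $\sqrt m+\sqrt M+u$.

Iterating Kellogg's inequality gives $|a_\alpha|\le d^{2d}\max_D|P|$. Hence
$$\frac{W(P)}{\delta(P)}\le d^{2d}K(P)\sqrt{s(P)}.\tag{3}$$

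### 2.2. Retraction onto the Zero Set

The next lemma uses a reparametrization of the Newton flow in [Tam26, §4.2].

**Lemma 2.2.1.** *Let $\delta=\delta(P)>0$ and $\Omega=\{x\in D_{0.92}\mid |P(x)|\le\delta/20\}$. There is a continuous map $\Omega\to Z(P)\cap D$ that fixes every point of $Z(P)\cap\Omega$.*

*Proof.* For $x_0\in\Omega$, solve $\dot x=-DP(x)^\dagger P(x_0)$ with $x(0)=x_0$, where $\dagger$ denotes the pseudoinverse. The equation is smooth wherever $DP$ is surjective, and its solution satisfies $P(x(u))=(1-u)P(x_0)$.

As long as $u\le1$ and $x(u)\in D$, the definition of $\delta$ gives $\sigma_{\min}(DP(x(u)))\ge0.99\,\delta$. Hence $|\dot x|\le0.06$, so the solution exists on $[0,1]$ and stays in $D_{0.98}$. The required map is $x_0\mapsto x(1)$. ∎

Two elementary bounds will be useful. For $d\ge2$ and $K(P)\le k$,
$$\beta(P)\le\min\{(2d)^{n+1},\ (1+20k)^n\}.\tag{4}$$
For the first, apply the Thom–Milnor bound to $\{P(x)=0,\ |x|^2+y^2=1\}$, which projects onto $Z(P)\cap D$. For the second, note that two zeros in $D_{1/2}$ at distance at most $1/(20k)$ are joined by a segment in $\Omega$. By the lemma they lie in the same component.

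# Part I. Dimension-Free Upper Bounds

## 3. Reweighting a Finite Set

### 3.1. A Poincaré Inequality for Polynomials

**Proposition 3.1.1.** *Let $S\subset D^n_{1/2}$ be finite and nonempty, and let $t>0$. There is a random point $X\in S$, with law $\nu$, such that:*

1. *$\nu(x)\le e^{1/(4t)}/|S|$ for every $x\in S$;*
2. *every polynomial $f:\mathbb R^n\to\mathbb R$ satisfies*
$$\operatorname{Var}f(X)\le2\sum_{i\ge1}\frac{t^i}{i!}\,\mathbb E|D^if(X)|^2.\tag{5}$$

*Proof.* **I)** Let $\gamma_x$ be the Gaussian density with mean $x$ and covariance $tI$. For a probability measure $\nu$ on $S$, put $p_\nu=\sum_x\nu(x)\gamma_x$ and
$$H(\nu)=-\sum_x\nu(x)\log\nu(x),\qquad \mathcal I(\nu)=\sum_x\nu(x)\operatorname{KL}(\gamma_x\|p_\nu)=-\int p_\nu\log p_\nu+\int\gamma_0\log\gamma_0 .$$
Here KL is relative entropy. Since $\operatorname{KL}(\gamma_x\|\gamma_0)=|x|^2/(2t)$,
$$\mathcal I(\nu)=\sum_x\nu(x)\operatorname{KL}(\gamma_x\|\gamma_0)-\operatorname{KL}(p_\nu\|\gamma_0)\le\frac1{8t}.$$
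The function $\Psi=H-2\mathcal I$ is continuous on the simplex. Let $\nu$ be a maximizer. Comparison with the uniform measure gives $\Psi(\nu)\ge\log|S|-1/(4t)$.

**II)** Let $X$ have law $\nu$, and let $Y=X+\sqrt t\,G$ with $G$ an independent standard Gaussian vector. For $g:S\to\mathbb R$ with $\mathbb Eg(X)=0$, put $\bar g(y)=\mathbb E[g(X)\mid Y=y]$.

For small $\epsilon$ of either sign, $\nu_\epsilon=(1+\epsilon g)\nu$ is a probability measure, and $p_{\nu_\epsilon}=(1+\epsilon\bar g)p_\nu$. As $\bar g$ is bounded, we may differentiate $\Psi(\nu_\epsilon)$ under the integral. The first two derivatives at $\epsilon=0$ give
$$\mathbb E\Big[g(X)\big(-\log\nu(X)-2\operatorname{KL}(\gamma_X\|p_\nu)\big)\Big]=0,\qquad-\mathbb Eg(X)^2+2\,\mathbb E\bar g(Y)^2\le0.\tag{6}$$

The first identity holds for all $g$ of mean zero. So $-\log\nu(x)-2\operatorname{KL}(\gamma_x\|p_\nu)$ is constant on the support of $\nu$, and it equals its mean $\Psi(\nu)$. Since relative entropy is nonnegative, $-\log\nu(x)\ge\Psi(\nu)$. This proves the first claim.

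**III)** Apply the inequality in (6) to $g=f-\mathbb Ef(X)$. For every polynomial $\tilde f$ we obtain
$$\operatorname{Var}f(X)\le2\,\mathbb E\operatorname{Var}(f(X)\mid Y)\le2\,\mathbb E\big(f(X)-\tilde f(Y)\big)^2.$$
Take $\tilde f(y)=\mathbb Ef(y+\mathrm i\sqrt t\,G')$, where $G'$ is another standard Gaussian vector. The Hermite polynomials $\mathrm{He}_\alpha(w)=\mathbb E(w+\mathrm iG')^\alpha$ are real and orthogonal for the Gaussian measure, with squared norms $\alpha!$. Taylor's formula at $x$ gives
$$\tilde f(x+\sqrt t\,G)-f(x)=\sum_{\alpha\ne0}\frac{t^{|\alpha|/2}}{\alpha!}\,\partial^\alpha f(x)\,\mathrm{He}_\alpha(G).$$
The mean square of this expression is
$$\sum_{\alpha\neq0}\frac{t^{|\alpha|}}{\alpha!}(\partial^\alpha f(x))^2=\sum_{i\ge1}\frac{t^i}{i!}|D^if(x)|^2.$$
Averaging over $x$ proves (5). ∎

### 3.2. Moment Bounds

Let $0<t\le1$ and let $X$ be as in Proposition 3.1.1. Put $\bar x=\mathbb EX$ and $U=X-\bar x$, so that $|U|\le1$. Define
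$$v_j=\max_{|A|=1}\operatorname{Var}\langle A,U^{\otimes j}\rangle,\qquad e_j=\max_{|A|=1}\mathbb E\langle A,U^{\otimes j}\rangle^2,$$
where $A$ ranges over $(\mathbb R^n)^{\otimes j}$. The factors $t^2$ in the next lemma are the source of the square root in Theorem 1.1.1.

**Lemma 3.2.1.** *For $j\le d$,*
$$e_j\le C_dt\quad(j\ge1),\qquad v_j\le C_dt^2\quad(j\ge2),\qquad e_j\le C_dt^2\quad(j\ge3).$$

*Proof.* **I)** It suffices to consider symmetric $A$ with $|A|=1$. Let $f(x)=\langle A,(x-\bar x)^{\otimes j}\rangle$. Contraction with $U$ does not increase the Hilbert–Schmidt norm, so $|D^if(X)|\le j!$. By (5), $v_j\le C_dt$.

**II)** Let $j\ge2$ and $V=U^{\otimes(j-1)}$. Each coordinate $U_b$ has mean zero. By Cauchy–Schwarz,
$$|\mathbb E[U_bV]|^2=\max_{|A|=1}\operatorname{Cov}(U_b,\langle A,V\rangle)^2\le v_{j-1}\,\mathbb EU_b^2.$$
Summing over $b$ gives $|\mathbb EU^{\otimes j}|^2\le v_{j-1}$. Hence
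$$e_j\le v_j+v_{j-1}.\tag{7}$$
Together with $e_1=v_1$, this proves the first bound.

**III)** Return to $f$, with $j\ge2$, and let $A_1,\dots,A_n$ be the slices of $A$ along its first index. Then
$$\mathbb E|Df(X)|^2=j^2\sum_b\mathbb E\langle A_b,U^{\otimes(j-1)}\rangle^2\le j^2e_{j-1}\le C_dt.$$
Every term of (5) is now at most $C_dt^2$, which proves the second bound. The third follows from the second and (7). ∎

## 4. Geometry of the Zero Set

### 4.1. Arcs of Approximate Zeros

The following theorem needs no regularity assumption and allows any number of equations.

**Theorem 4.1.1.** *Let $P$ be a polynomial map of degree at most $d$, and let $0<t\le1$. Let $S\subset Z(P)\cap D_{1/2}$ be finite, with $|S|\ge4e^{1/(4t)}$. Then two distinct points of $S$ are joined by an arc in $D_{0.92}$ on which $|P|\le C_d\,t\,W(P)$.*

*Proof.* **I)** Let $X,X'$ be independent copies of the random point of Proposition 3.1.1. Then $\mathbb P(X=X')\le1/4$. Put $U=X-\bar x$ and $U'=X'-\bar x$, and expand
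$$P(\bar x+u)=P(\bar x)+Ju+\sum_{j=2}^dT_j\,u^{\otimes j}.$$
With $A_i=D^iP(0)/i!$, we have $T_j=\sum_{i\ge j}\binom ijA_i(\bar x^{\otimes(i-j)}\otimes\,\cdot\,)$. So $T_j$ is symmetric and $|T_j|\le C_dW(P)$.

Call a random vector *small* if its $L^2$ norm is at most $C_d\,t\,W(P)$. Put $q=\mathbb E\,T_2U^{\otimes2}$. By Lemma 3.2.1, applied to each output coordinate, the following vectors are small:
$$T_2U^{\otimes2}-q,\qquad T_jU^{\otimes j}\ \ (j\ge3),\qquad T_j\big(U^{\otimes i}\otimes U'^{\otimes(j-i)}\big)\ \ (0<i<j).\tag{8}$$
For the last of these we use independence. The second-moment matrix of $U^{\otimes i}\otimes U'^{\otimes(j-i)}$ is a tensor product, so its operator norm is $e_ie_{j-i}\le C_dt^2$.

Since $P(X)=0$, it follows from (8) that $P(\bar x)+q+JU$ is small. Its mean is $P(\bar x)+q$. Therefore
$$P(\bar x)+q\qquad\text{and}\qquad JU\qquad\text{are both small.}\tag{9}$$

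**II)** Consider the arc from $X$ to $X'$ given by
$$x(\varphi)=\bar x+\cos\varphi\;U+\sin\varphi\;U',\qquad0\le\varphi\le\pi/2.$$
Writing it as $\cos\varphi\,X+\sin\varphi\,X'+(1-\cos\varphi-\sin\varphi)\bar x$ shows that $|x(\varphi)|\le\sqrt2-\tfrac12<0.92$. Since $\cos^2\varphi+\sin^2\varphi=1$,
$$\begin{aligned}P(x(\varphi))={}&\big(P(\bar x)+q\big)+\cos\varphi\,JU+\sin\varphi\,JU'\\&+\cos^2\varphi\,(T_2U^{\otimes2}-q)+\sin^2\varphi\,(T_2U'^{\otimes2}-q)+2\cos\varphi\sin\varphi\;T_2(U\otimes U')\\&+\sum_{j\ge3}T_j(\cos\varphi\,U+\sin\varphi\,U')^{\otimes j}.\end{aligned}$$
Expand the last sum. The right side becomes a combination of at most $C_d$ small vectors that do not depend on $\varphi$, with coefficients bounded by $C_d$. Hence
$$\mathbb E\max_\varphi|P(x(\varphi))|\le C_d\,t\,W(P).$$
By Markov's inequality, the maximum is at most twice this bound with probability at least $1/2$. With positive probability this happens and $X\ne X'$. ∎

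**Corollary 4.1.1.** *If $\delta(P)>0$, then $\log\beta(P)\le C_d(1+W(P)/\delta(P))$.*

*Proof.* Choose $1/t=1+20C_dW(P)/\delta(P)$, with $C_d$ from Theorem 4.1.1. Let $S$ contain one point of $D_{1/2}$ from each component counted by $\beta(P)$.

If $|S|\ge4e^{1/(4t)}$, two distinct points of $S$ are joined by an arc in $\Omega$. Lemma 2.2.1 maps this arc to a path in $Z(P)\cap D$ with the same endpoints, which is a contradiction. Thus $\beta(P)<4e^{1/(4t)}$. ∎

### 4.2. Volume and Betti Numbers

**Proposition 4.2.1.** *Let $P:\mathbb R^n\to\mathbb R^{n-l}$ have degree at most $d$, with $l\ge1$ and $\delta(P)>0$. Put $\kappa=W(P)/\delta(P)$. For $0<r\le1$, every $r$-separated set $S\subset Z(P)\cap D_{1/2}$ satisfies*
$$\log|S|\le C_d\Big(\frac\kappa r+\frac l{r^2}\Big).$$

*Proof.* Suppose that $|S|\ge4e^{1/(4t)}$ with $0<t\le1$, and keep the notation of Theorem 4.1.1. By (8) and (9), the vector
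$$DP(X')U=JU+\sum_{j\ge2}j\,T_j\big(U\otimes U'^{\otimes(j-1)}\big)$$
is small. Let $\Pi$ be the orthogonal projection onto the $l$-dimensional space $\ker DP(X')$. Since $P(X')=0$, we have $|DP(X')U|\ge\delta(P)\,|U-\Pi U|$. Since $\Pi$ is independent of $U$, we have $\mathbb E|\Pi U|^2\le le_1$. Therefore
$$\tfrac34r^2\le\mathbb E|X-X'|^2=2\,\mathbb E|U|^2\le C_d(t^2\kappa^2+lt).$$
This fails when $1/t$ is a sufficiently large multiple of $\kappa/r+l/r^2$. ∎

**Corollary 4.2.1.** *If $P:\mathbb R^n\to\mathbb R^{n-l}$ has $\deg P\le d$, $K(P)\le k$ and $s(P)\le s$, with $l,s\ge1$, then both quantities in (2) are at most $\exp\big(C(l,d,k)\min\{n,\sqrt s\}\big)$.*

*Proof.* Normalize $\|P\|_{C^2}=1$ and put $r=1/(20k)$. Let $S$ be a maximal $r$-separated subset of $Z(P)\cap D_{1/2}$. By Proposition 4.2.1, (3) and the packing bound of Section 2.1,
$$\log|S|\le C(l,d,k)\min\{n,\sqrt s\}.$$

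The union $V$ of the open balls $B_r(z)$, $z\in S$, contains $Z(P)\cap D_{1/2}$ and lies in $\Omega$. By Lemma 2.2.1, the map in (2) factors through $H_*(V)$. The nerve theorem gives $\dim H_j(V)\le|S|^{j+1}$, and only degrees $j\le l$ contribute. This bounds the rank.

If $x,x'\in Z(P)\cap B_r(z)$, then $|DP(z)(x-x')|\le r|x-x'|$. So the component of $x-x'$ orthogonal to $\ker DP(z)$ has length at most $|x-x'|/20$. Thus $Z(P)\cap B_r(z)$ is a $2$-Lipschitz image of a subset of $D^l_r$, and its volume is at most $(4r)^l\le1$. The total volume is at most $|S|$. ∎

# Part II. Well-Conditioned Systems with Many Zeros

## 5. Random Least-Squares Systems

### 5.1. Feature Maps and Circuits

We need a polynomial map that decorrelates points at distance $2/L$.

**Definition 5.1.1.** Let $L\ge2$ be an integer. An *$L$-feature map* is a polynomial map $\phi:\mathbb R^n\to\mathbb R^M$ of degree at most $p=30L^2$ such that, for all $x,y\in D$ and all unit vectors $v$:

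* **(F1)** $|D^j\phi(x)[v,\dots,v]|\le2L^j$ for $j=0,1,2$;
* **(F2)** the Gram matrix of $\phi(x)$ and $L^{-1}D\phi(x)v$ is at least $I/4$;
* **(F3)** the Gram matrix of $\phi(x)$ and $\phi(y)$ is at least $I/4$ whenever $|x-y|\ge2/L$.

To lower the degree later, we keep track of how our maps are computed.

**Definition 5.1.2.** A *$\Gamma$-circuit* on $\mathbb R^n$ is a recursion
$$w_0=x,\qquad w_i=Q_i(w_0,\dots,w_{i-1}),\qquad1\le i\le r\le\Gamma.$$
Each $Q_i$ is a polynomial map of degree at most two into a Euclidean space of dimension at most $\Gamma n$. Its constant, linear and quadratic parts have operator norm at most $\Gamma$. The circuit *computes* the map $x\mapsto w_r$.

If a $\Gamma$-circuit computes a scalar function $h$, then a $\Gamma'$-circuit computes $(h,\nabla h)$, where $\Gamma'$ depends only on $\Gamma$. This is reverse differentiation, as in [BS83]. Set $\lambda_r=1$ and
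$$\lambda_i=\sum_{j>i}\big(\partial_{w_i}Q_j(w)\big)^\top\lambda_j,\qquad i=r-1,\dots,0.\tag{10}$$
Each step has degree at most two in $(w,\lambda)$, with norms bounded in terms of $\Gamma$. By the chain rule, $\lambda_0=\nabla h$.

The following proposition is proved in Appendix A.

**Proposition 5.1.1.** *For every integer $L\ge2$ there is $\Gamma(L)$ such that, for every $n$, some $L$-feature map on $\mathbb R^n$ is computed by a $\Gamma(L)$-circuit.*

### 5.2. Nondegenerate Deep Minima

**Theorem 5.2.1.** *Let $0<b<1/3$. For every integer $L\ge L_0(b)$ and every $n\ge1$, there is a polynomial map $P:\mathbb R^{n+1}\to\mathbb R^{n+1}$ with at least $L^{bn}$ zeros in $D_{3/8}$ and*
$$\deg P\le60L^2,\qquad\|P\|_{C^2}\le L^{11},\qquad\delta(P)\ge1/L.$$
*It is computed by a $\Gamma$-circuit with $\Gamma$ depending only on $b$ and $L$.*

*Proof.* Choose $b'\in(b,1/3)$ and an integer $\omega\ge4$ such that
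$$\xi:=\tfrac32(1-b')\big(1-\tfrac1\omega\big)-1>0.$$
Set
$$m=\omega n,\qquad\eta=L^{-(1-b')/\omega},\qquad\Lambda=8\log L,\qquad\sigma=\sqrt{8\Lambda\eta}.$$
All the estimates below hold once $L$ is large in terms of $b$, uniformly in $n$. In particular, $L^{-1/4}\le\eta\le\sigma\le1$.

Let $\phi:\mathbb R^n\to\mathbb R^M$ be given by Proposition 5.1.1. Put $F=A\phi$, where $A$ is an $m\times M$ matrix with independent $N(0,1/m)$ entries.

If two vectors $w,w'$ have Gram matrix at least $I/4$, then $(Aw,Aw')$ has density at most $(4m/2\pi)^m$. The unit disk of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence, for such vectors,
$$\mathbb P\big(|Aw|\le u,\ |Aw'|\le u'\big)\le(4e\,uu')^m.\tag{11}$$

**I)** We first bound the derivatives. Let $E_1$ be the event that
$$\|A\|_{\rm op}\le1+\sqrt{M/m}+\log L\qquad\text{and}\qquad\max_D\|D^jF\|_{\rm op}\le\Lambda L^j\quad(j=0,1,2).$$
The last maximum equals the maximum of $|D^jF(x)[v,\dots,v]|$ over $(x,v)\in D\times D$. By Kellogg's inequality in each variable, it is at most twice the maximum over a product of two $1/(4p^2)$-nets. At each point of this product, (F1) and Gaussian concentration give the bound $2L^j(1+\log L)$, except with probability $e^{-m\log^2L/2}$. Thus
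$$\mathbb P(E_1^c)\le4(12p^2)^{2n}e^{-m\log^2L/2}\le L^{-n}.$$

**II)** We next exclude degenerate approximate zeros. Let $E_2$ be the event that $|DF(x)v|\ge\sigma L$ for all unit vectors $v$ and all $x\in D$ with $|F(x)|\le4\eta$.

Fix an $\eta/(\Lambda L)$-net of $D$ and a $\sigma/\Lambda$-net of the unit sphere. If $E_1$ holds and $E_2$ fails, some pair $(x',v')$ of net points satisfies
$$|F(x')|\le5\eta,\qquad L^{-1}|DF(x')v'|\le\sigma+\eta+\sigma\le3\sigma.$$
By (F2) and (11),
$$\mathbb P(E_1\setminus E_2)\le\Big(\frac{3\Lambda L}\eta\Big)^n\Big(\frac{3\Lambda}\sigma\Big)^n(60e\,\eta\sigma)^{m}=\Big(9\Lambda^2(60e)^\omega(8\Lambda)^{(\omega-1)/2}L^{-\xi}\Big)^n\le L^{-\xi n/2}.$$

**III)** We now produce many approximate zeros. Let $\mathcal C$ be a maximal $2/L$-separated subset of $D_{1/8}$, so that $|\mathcal C|\ge(L/16)^n$. Let $N$ be the number of $x\in\mathcal C$ with $|F(x)|\le\eta$.

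The vector $F(x)$ has the law of $|\phi(x)|\,G/\sqrt m$, with $G$ standard Gaussian and $|\phi(x)|\le2$. Its norm is at most $\eta$ if $|G_i|\le\eta/2$ for every $i$, which has probability at least $(\eta/3)^m$. Hence
$$\mathbb EN\ge|\mathcal C|(\eta/3)^m\ge\Big(\frac{L^{1-b'}}{16\cdot3^\omega}\Big)^n\ge2L^{bn}.$$
By (F3) and (11),
$$\mathbb EN^2\le\mathbb EN+|\mathcal C|^2(4e\eta^2)^m\le\big(1+(36e)^m\big)(\mathbb EN)^2\le100^m(\mathbb EN)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(N\ge L^{bn})\ge\frac14\,100^{-\omega n}$. This exceeds $L^{-n}+L^{-\xi n/2}$. We may therefore fix a matrix $A$ for which $E_1$ and $E_2$ hold and $N\ge L^{bn}$.

**IV)** Let $h=|F|^2/2$. If $x\in D$ and $|F(x)|\le4\eta$, then for every unit vector $v$,
$$D^2h(x)[v,v]=|DF(x)v|^2+\langle F(x),D^2F(x)[v,v]\rangle\ge\sigma^2L^2-4\eta\Lambda L^2=4\eta\Lambda L^2=:\mu\ge1.\tag{12}$$
Start the negative gradient flow of $h$ at a point $x_0\in\mathcal C$ with $|F(x_0)|\le\eta$. Since $h$ decreases, (12) holds as long as the trajectory stays in $D$. So $|\nabla h|$ decays at least at exponential rate $\mu$, and the trajectory has length at most
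$$|\nabla h(x_0)|/\mu\le\eta\Lambda L/\mu=1/(4L).$$
It therefore stays in $D_{1/4}$ and converges to a critical point with $h\le\eta^2/2$. Since $\mathcal C$ is $2/L$-separated, different starting points give different critical points.

**V)** Define
$$P(x,y)=\Big(\nabla h(x),\ y-\frac{h(x)}{2\eta^2}\Big).$$
Each critical point from step IV gives a zero with $|x|,|y|\le1/4$, and such a zero lies in $D_{3/8}$. The degree of $P$ is at most $2p=60L^2$. By $E_1$ and $\eta\ge L^{-1/4}$, we have $|P|\le L^2$ on the unit disk. Kellogg's inequality then gives $\|P\|_{C^2}\le L^{11}$.

Suppose that $(x,y)$ lies in the unit disk and $|P(x,y)|\le1$. Then $|\nabla h(x)|\le1$ and $h(x)\le4\eta^2$, so (12) applies. Moreover,
$$DP(x,y)=\begin{pmatrix}D^2h(x)&0\\-w^\top&1\end{pmatrix},\qquad w=\frac{\nabla h(x)}{2\eta^2},\qquad|w|\le\sqrt L.$$
The inverse of this matrix has norm at most $2+\sqrt L\le L$. Hence $\delta(P)\ge1/L$.

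Finally, $M\le\Gamma(L)n$, so $\|A\|_{\rm op}$ is bounded in terms of $L$. Thus $h$ is computed by a circuit whose parameter depends only on $b$ and $L$. By (10), the same holds for $P$. ∎

## 6. Quadratic Systems and Proofs of the Main Results

### 6.1. Reduction to Degree Two

**Lemma 6.1.1.** *Let $P:\mathbb R^n\to\mathbb R^n$ be computed by a $\Gamma$-circuit, with $\delta(P)\ge1/\Gamma$. There is a square system $\tilde P$ of degree at most two, in at most $(\Gamma^2+1)n$ variables, with $K(\tilde P)\le C(\Gamma)$. It has at least as many zeros in $D_{2/5}$ as $P$ has in $D_{3/8}$.*

*Proof.* In this proof, constants depend only on $\Gamma$. Treat $w=(w_1,\dots,w_r)$ as independent variables and set
$$E(x,w)=\big(w_i-Q_i(x,w_1,\dots,w_{i-1})\big)_{i\le r},\qquad R(x,w)=(E(x,w),w_r).$$
Let $w(x)$ be the values computed by the circuit. Choose a constant $\rho\ge1$ with $|w(x)|\le\rho/8$ on $D$.

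On $D\times D_\rho$, the map $R$ and its first two derivatives are bounded by a constant. The matrix $\partial_wE$ is block triangular with $r$ identity blocks on the diagonal, so its inverse is bounded too. Induction on $i$ gives $|w-w(x)|\le C|E(x,w)|$.

Suppose that $|R(x,w)|\le\epsilon$, where $\epsilon$ is a sufficiently small constant. Then $|w-w(x)|\le C\epsilon$ and
$$|P(x)|=|w_r(x)|\le C\epsilon\le\frac1{2\Gamma}.$$
Since $\delta(P)\ge1/\Gamma$, it follows that $\sigma_{\min}(DP(x))\ge1/(2\Gamma)$. At the point $(x,w(x))$, the Schur complement of $\partial_wE$ in $DR$ is $DP(x)$. So $\sigma_{\min}(DR)\ge1/C$ there, and
$$\sigma_{\min}(DR(x,w))\ge\frac1C-C\epsilon\ge\frac1{2C}.$$

Consequently $\tilde P(x,u)=R(x,\rho u)$ has bounded condition number. Each zero $x\in D_{3/8}$ of $P$ gives a zero $(x,w(x)/\rho)$ of $\tilde P$, whose norm is at most $\sqrt{10}/8<2/5$. ∎

**Theorem 6.1.1.** *There are universal constants $a_1,k_1>0$ with the following property. For every integer $N\ge1$, some square quadratic system in at most $N$ variables has condition number at most $k_1$ and at least $e^{a_1N}$ zeros in $D_{2/5}$.*

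*Proof.* Apply Theorem 5.2.1 with $b=1/4$ and one fixed $L\ge\max\{16,L_0(1/4)\}$, and then apply Lemma 6.1.1. For every $n\ge1$ this gives a quadratic system with bounded condition number, at most $C_0n$ variables, and at least $2^n$ zeros in $D_{2/5}$. Here $C_0$ is universal.

If $N\ge C_0$, take $n=\lfloor N/C_0\rfloor$. Otherwise use the single equation $x^2=1/16$. ∎

### 6.2. Proofs of the Main Results

We first pass from square systems to complete intersections. Let $P_0$ be a square system in $N\le n-l$ variables, with $\|P_0\|_{C^2}=1$ and $\delta(P_0)>0$. Define its *extension* by
$$P(x,y,z)=(P_0(x),y),\qquad(x,y,z)\in\mathbb R^N\times\mathbb R^{n-l-N}\times\mathbb R^l.$$
Then $\|P\|_{C^2}\le3$ and $\delta(P)\ge\delta(P_0)$, so $K(P)\le3K(P_0)$. Also $s(P)=s(P_0)$. The set $Z(P)\cap D$ is a finite disjoint union of flat disks, one for each zero of $P_0$ in the unit disk. We set $k_0=3k_1$.

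*Proof of Theorem 1.1.1.* The upper bound follows from Corollary 4.1.1, (3) and (4). For the lower bound, extend the system of Theorem 6.1.1 with
$$N=\min\{n-l,\lfloor\sqrt s\rfloor\}\ge\tfrac12\min\{n,\sqrt s\}.$$
It has at most $N^2\le s$ nonlinear monomials, and $\beta(P)\ge e^{a_1N}$. ∎

*Proof of Theorem 1.1.2.* The inequality is Corollary 4.1.1. By (3), the systems of Theorem 6.1.1 have $W/\delta\le16k_1N$, while $\log\beta\ge a_1N$. This proves optimality. ∎

*Proof of Theorem 1.1.3.* The upper bound follows from (4). If $\min\{d,k\}$ is below a universal constant, the lower bound follows from Theorem 1.1.1.

Otherwise, use Theorem 5.2.1 in $n-l$ variables, with $b=1/4$ and $L=\lfloor(\min\{d,k\}/60)^{1/12}\rfloor$. The extension has degree at most $d$ and condition number at most $3L^{12}\le k$. It satisfies
$$\beta\ge L^{(n-l-1)/4}\ge L^{n/16}.$$
For the last claim, take $2\theta<b<1/3$ and $L=\lfloor\sqrt{d/60}\rfloor$. Then $3L^{12}\le d^6$, and $L^b\ge d^\theta$ for large $d$. ∎

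*Proof of Corollary 1.1.1.* The upper bounds are Corollary 4.2.1. The rank in (2) is at least $\beta(P)$. In the example for Theorem 1.1.1, each zero in $D_{2/5}$ contributes an $l$-dimensional disk of radius at least $3/10$ to $Z(P)\cap D_{1/2}$. This gives the lower bound on the volume. ∎

# Appendix

## A. Construction of Feature Maps

We truncate the feature map of the Gaussian kernel and then compress its tensor powers one factor at a time. This kind of compression is used for kernel sketching in [AKK+20].

We need the Johnson–Lindenstrauss lemma [JL84] in the following form. For any $N\ge2$ unit vectors and any $0<\epsilon<1$, some linear map into dimension $O(\epsilon^{-2}\log N)$ preserves all their inner products up to $\epsilon$.

**Lemma A.1.** *For $0<\epsilon<1$ there is a bilinear map $B:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R^{n_3}$, with $n_3\le C(\epsilon)(n_1+n_2)$, such that*
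$$\big|\langle B(u,v),B(u',v')\rangle-\langle u,u'\rangle\langle v,v'\rangle\big|\le\epsilon\,|u||v||u'||v'|.$$

*Proof.* Take $1/8$-nets of the two unit spheres. They give at most $24^{n_1+n_2}$ tensors $u\otimes v$. Let $T$ be a Johnson–Lindenstrauss map preserving their inner products up to $\epsilon/2$, and put $B(u,v)=T(u\otimes v)$. The difference in the statement is a $4$-linear form, so its norm is at most twice its maximum absolute value on the nets. ∎

*Proof of Proposition 5.1.1.* **I)** Consider the Hilbert-valued map
$$\Phi(x)=e^{-L^2|x|^2/2}\bigoplus_{j\ge0}\frac{L^j}{\sqrt{j!}}\,x^{\otimes j},\qquad\langle\Phi(x),\Phi(y)\rangle=e^{-L^2|x-y|^2/2}.$$
Differentiating the kernel shows that, for $\Phi$, the norms in (F1) equal $1$, $L$ and $\sqrt3L^2$. The matrix in (F2) equals $I$, and the matrix in (F3) is at least $(1-e^{-2})I$.

The holomorphic extension satisfies $|\Phi(z)|=e^{L^2|\operatorname{Im}z|^2}\le e^{16L^2}$ for $|z|\le4$. Let $\phi_0$ be its Taylor polynomial of degree $p=30L^2$. Cauchy's estimates give
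$$|\Phi(z)-\phi_0(z)|\le2^{-p}e^{16L^2}\le e^{-4L^2}\qquad\text{for }|z|\le2.$$
They then bound the directional derivatives of $\Phi-\phi_0$ of order at most two by $2e^{-4L^2}$ on $D$. So $\phi_0$ satisfies (F1) with $1.8$ in place of $2$. It satisfies (F2) and (F3) with $I/2$ in place of $I/4$. It has the form
$$\phi_0(x)=\bigoplus_{j\le p}q_j(|x|^2)\,x^{\otimes j},$$
where the univariate polynomials $q_j$ depend only on $L$.

**II)** Let $V_0=1$ and $V_1(x_1)=x_1$. Using maps $B_j$ from Lemma A.1, define
$$V_j(x_1,\dots,x_j)=B_j\big(V_{j-1}(x_1,\dots,x_{j-1}),x_j\big),\qquad2\le j\le p.$$
By induction, for vectors in $D$,
$$\Big|\langle V_j(x_1,\dots,x_j),V_j(x_1',\dots,x_j')\rangle-\prod_i\langle x_i,x_i'\rangle\Big|\le(1+\epsilon)^j-1.$$
Put $\phi(x)=\bigoplus_{j\le p}q_j(|x|^2)\,V_j(x,\dots,x)$. Its degree is at most $p$.

Consider any vector that appears in (F1)–(F3) for $\phi_0$. Its $j$-th summand is a linear combination of tensors $x_1\otimes\dots\otimes x_j$ with $x_i\in\{x,y,v\}$. The number of terms and the coefficients are bounded in terms of $L$. The corresponding vector for $\phi$ is obtained by replacing each such tensor with $V_j(x_1,\dots,x_j)$. Hence all the relevant inner products change by at most $C(L)\epsilon$, and $\phi$ is an $L$-feature map once $\epsilon=\epsilon(L)$ is small enough.

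Finally, $\phi$ is computed by forming the powers of $|x|^2$, applying the maps $B_j$, multiplying by the scalars $q_j(|x|^2)$, and concatenating. The number of steps and their norms are bounded in terms of $L$, and all dimensions are at most $C(L)n$. This is a $\Gamma(L)$-circuit. ∎
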